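# On minimum connected dominating set with one spare hop

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that in unit disk graphs with given coordinates, the minimum cardinality connected dominating set with routing cost constraint has a polynomial-time constant-approximation whenever routes may be longer than shortest paths by a factor $t\ge 3/2$. The same holds when routes may have $\alpha\ge 2$ times as many intermediate nodes. Earlier constant-approximations required a factor of at least five. For smaller $t$ or $\alpha$ the problem coincides with MOC-CDS, which we approximate within a constant only under an additional geometric condition. The results follow from a constant-approximation for connecting arbitrary pairs of nodes within a bounded number of hops, when each pair has one hop to spare. Without that hop, the problem for arbitrary pairs has no constant-approximation unless $P=NP$.

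**Keywords** Connected dominating set · Routing cost · Unit disk graph · Generalized hitting set

## 1 Introduction

Let $V$ be a finite set of points with rational coordinates in the plane, and let $|uv|$ denote the Euclidean distance. In the unit disk graph $G$ on $V$, distinct nodes $u$ and $v$ are adjacent if $|uv|\le 1$. For $D\subseteq V$, let $d_D(u,v)$ be the least number of edges of a path between $u$ and $v$ whose intermediate nodes lie in $D$. Put $d=d_V$. We study the following problem.

> RELAY SET: Given $V$ and a collection of *demands* $(u,v,h)$, where $u,v\in V$ and $h\ge d(u,v)$ is an integer, find a minimum cardinality set $D\subseteq V$ such that $d_D(u,v)\le h$ for every demand.

A demand is satisfied only when all intermediate nodes of some short path are chosen together. Thus RELAY SET is a case of the GENERALIZED HITTING SET of Du et al. [1], a non-submodular cover problem. In general that problem is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$ for every fixed $\varepsilon>0$ [2].

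Du et al. [1] treated it with the greedy algorithm for submodular cover with submodular cost [3]. They obtained a constant ratio for demands of at most four hops between nodes of an independent set, because a relay then serves a bounded number of demands. This gave them a connected dominating set $D$ with $d_D\le 5d$ and with size within a constant factor of the smallest one satisfying $d_D=d$. Finding the latter set is the problem MOC-CDS, and they asked whether it has a constant-approximation.

Such packing arguments select a bounded number of nodes in each unit area. For short routes this cannot be enough. Let

$$V=\{(j/s,\,l)\mid j=1,\dots,s,\ l=0,1,2\}.$$

Each row is a clique, and any one column is a connected dominating set of size three. However, the only path with at most three edges between the two ends of a column is the column itself. Hence a third of all nodes must be chosen, even if one extra hop is allowed. An algorithm for short routes has to compete with an optimum that may be arbitrarily large inside a small region.

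We show that one spare hop nevertheless suffices.

1. For fixed $H$, RELAY SET has a polynomial-time constant-approximation if every demand satisfies $d(u,v)+1\le h\le H$. More generally, the ratio is $(H/\eta)^{O(1)}$ if $|uv|+\eta\le h\le H$, where $0<\eta\le1$.
2. Unless $P=NP$, the slack cannot be dropped, already for $H=2$. With a spare hop, there is no PTAS for $H\ge5$ unless $P=NP$.
3. The minimum connected dominating set with $d_D\le t\,d$ has a constant-approximation for every $t\ge 3/2$. So does the minimum connected dominating set with $d_D-1\le\alpha(d-1)$, for every $\alpha\ge2$. These are all the values of $t$ and $\alpha$ for which the problems differ from MOC-CDS.

For $\alpha=2$, the best previous ratio in unit disk graphs that we know of is $O(\sqrt{n\log n})$, due to Kuo [4]. Our algorithms are deterministic and use the coordinates. The constants are large and have not been optimized.

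The main idea is that a route with a spare hop must bend. Near a bend, the nodes can be linearly ordered so that the two halves of a route fit together whenever their ends appear in the right order. This splits each non-submodular requirement into two ordinary hitting requirements.

Section 2 contains the algorithm and Sect. 3 the lower bounds. Connected dominating sets are treated in Sect. 4, and Sect. 5 states what remains undecided.

## 2 Minimum relay set with slack

Fix an integer $H\ge2$ and a rational $\eta\in(0,1]$, and assume that every demand satisfies

$$|uv|+\eta\le h\le H. \tag{1}$$

Since $|uv|\le d(u,v)$, a spare hop gives the first inequality with $\eta=1$.

Write $p\sim q$ if $|pq|\le1$; in particular, $p\sim p$. A *walk of length $h$* is a sequence of nodes $p_0\sim p_1\sim\dots\sim p_h$. Nodes may repeat, so a shorter walk can be padded to length $h$. Using walks instead of paths does not change $d_D$. We discard the demands with $u\sim v$, so that $h\ge2$ from now on.

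Put

$$\lambda=\frac{\eta}{3H^3},\qquad \delta=\frac{\lambda}{8}.$$

Partition the plane into a grid of half-open squares of side $\delta/2$, called *cells*. Each cell is convex and has diameter less than $\delta$.

**Lemma 1** *Every walk $p_0,\dots,p_h$ with $2\le h\le H$ and $|p_0p_h|\le h-\eta$ has an index $i$, $1\le i<h$, such that $|p_{i-1}p_{i+1}|\le2-\lambda$.*

*Proof* Let $e_j=p_j-p_{j-1}$, and suppose that $|e_j+e_{j+1}|>2-\lambda$ for all $j$. Then $|e_j|>1-\lambda$ for all $j$. By the parallelogram law,

$$|e_j-e_{j+1}|^2<4-(2-\lambda)^2<4\lambda.$$

Hence $|e_j-e_k|^2\le4(H-1)^2\lambda$ for all $j,k$, and

$$e_j\cdot e_k\ge(1-\lambda)^2-2(H-1)^2\lambda\ge1-2H^2\lambda .$$

Summing over $j$ and $k$ gives $|p_0p_h|^2\ge h^2(1-2H^2\lambda)$. Therefore $|p_0p_h|\ge h-2H^3\lambda>h-\eta$, a contradiction. □

We call such an index a *bend*. The next lemma is the key to the algorithm.

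**Lemma 2** *Suppose that cells $X,Y,X'$ contain nodes $x_0,y_0,x_0'$, respectively, with $x_0\sim y_0\sim x_0'$ and $|x_0x_0'|\le2-\lambda$. Then the nodes in $Y$ have a linear order, computable in polynomial time, with the following property. If $x\in X$, $x'\in X'$ and $y,y'\in Y$ satisfy*

$$x\sim y,\qquad y\le y',\qquad y'\sim x',$$

*then $x\sim x'$, or $x\sim y'$, or $y\sim x'$.*

*Proof* Put $a=x_0-y_0$ and $c=x_0'-y_0$. Order the nodes $y\in Y$ by increasing value of $(a-c)\cdot y$, breaking ties arbitrarily.

Suppose that all three conclusions fail. Then $y\ne y'$, and each of $|a|$, $|c|$ and $|a-c|$ exceeds $1-2\delta$. Let $e$ be the unit vector in the direction of $y'-y$, and let $m\in Y$ be the midpoint of $y$ and $y'$.

Since $|xy|\le1<|xy'|$, we have $e\cdot(x-m)<0$, and so $e\cdot a<2\delta$. Since $|x'y'|\le1<|x'y|$, we similarly have $e\cdot c>-2\delta$. The order gives $e\cdot(a-c)\ge0$. Thus

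$$-2\delta<e\cdot c\le e\cdot a<2\delta .$$

Let $e^\perp$ be a unit vector orthogonal to $e$. Both $|e^\perp\cdot a|$ and $|e^\perp\cdot c|$ lie in $(1-4\delta,1]$.

*Case 1* The numbers $e^\perp\cdot a$ and $e^\perp\cdot c$ have the same sign. Then $|a-c|<8\delta<1-2\delta$.

*Case 2* They have opposite signs. Then $|a-c|>2-8\delta=2-\lambda$.

Both cases are impossible. □

Next we look at the first and the last hop of a route. A relation $\sim$ between linearly ordered sets $A$ and $B$ is called *cross-free* if

$$a\le a',\quad b\le b',\quad a\sim b',\quad a'\sim b\quad\Longrightarrow\quad a\sim b\ \text{ or }\ a'\sim b'. \tag{2}$$

This is closely related to the ABA-free property of Keszegh and Pálvölgyi [5].

**Lemma 3** *For any two cells $A$ and $B$, one can compute in polynomial time linear orders of their nodes for which $\sim$ is cross-free.*

*Proof* Let $w$ be the vector between the centers of the cells. If $|w|\le1/2$, then $a\sim b$ for all $a\in A$ and $b\in B$, and any orders will do. Otherwise, fix a nonzero rational vector $w^\perp$ orthogonal to $w$, and order both cells by the inner product with $w^\perp$.

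Suppose that (2) fails. Then $|ab'|,|a'b|\le1$ and $|ab|,|a'b'|>1$. The perpendicular bisector of $bb'$ separates $a$ from $a'$, so it meets both cells. Hence $b'-b$ is orthogonal to a vector within distance $\delta$ of $w$. Since $|w|>1/2$ and $b\le b'$, the angle between $b'-b$ and $w^\perp$ is less than $45^\circ$. By symmetry, the same holds for $a'-a$. Therefore

$$0<2(a'-a)\cdot(b'-b)=|ab'|^2+|a'b|^2-|ab|^2-|a'b'|^2<0,$$

a contradiction. □

For the next two lemmas, let $\sim$ be any cross-free relation between finite ordered sets $A$ and $B$. Let $\beta$ be an arbitrary map from $B$ to a linearly ordered set. A *range* is a set of the form

$$R(a,\theta)=\{b\in B\mid a\sim b,\ \beta(b)\le\theta\}.$$

We show that fractional hitting sets for ranges can be rounded with constant loss. The counting argument, by means of a sparse graph on the ranges, follows Pyrga and Ray [6]. Rounding a linear program with $\varepsilon$-nets appears in Even et al. [7].

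**Lemma 4** *For any ranges $R_1,\dots,R_m$, there is a graph on $\{1,\dots,m\}$ with at most $5m$ edges in which every nonempty set $J_b=\{j\mid b\in R_j\}$ induces a connected subgraph.*

*Proof* Let $R_j=R(a_j,\theta_j)$, numbered so that $\theta_1\ge\dots\ge\theta_m$. Put $N_j=\{b\mid a_j\sim b\}$. Let $\prec$ order the indices according to the $a_j$, with ties broken arbitrarily.

We claim that

$$i\prec j\prec k\ \text{ and }\ (N_i\cap N_k)\setminus N_j\ne\emptyset\quad\Longrightarrow\quad N_j\subseteq N_i\cup N_k. \tag{3}$$

Take $b\in(N_i\cap N_k)\setminus N_j$ and $b'\in N_j$. If $b\le b'$, then (2) for $a_j\le a_k$ gives $b'\in N_k$. If $b'\le b$, then (2) for $a_i\le a_j$ gives $b'\in N_i$. This proves (3).

We build the graph while maintaining a list of indices sorted by $\prec$. The list is initially empty. In step $s=1,\dots,m$, do the following.

- Insert $s$ and join it to its at most two neighbors in the list.
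- While the list contains $i\prec j\prec k$ with $N_j\subseteq N_i\cup N_k$, join $j$ to $i$ and to $k$, join the two list neighbors of $j$ to each other, and delete $j$ from the list.

Each index causes at most two edges when inserted and three when deleted. Consecutive members of the list are always joined.

Fix $b\in B$ and consider the end of step $s$. By (3), the members $j$ of the list with $b\in N_j$ are consecutive, so they are connected. Every deleted index $j$ with $b\in N_j$ is joined to an index $j'\le s$ with $b\in N_{j'}$ that was still in the list after the deletion of $j$. Following such edges leads to the current list.

Thus $\{j\le s\mid b\in N_j\}$ is empty or connected for every $s$. A nonempty $J_b$ is this set for the last $s$ with $\theta_s\ge\beta(b)$. □

For a weight function $z$ and a set $S$, write $z(S)=\sum_{b\in S}z_b$.

**Lemma 5** *There is an absolute constant $C_0$ with the following property. Given nonnegative rational weights $z$ on $B$ and a collection $\mathcal F$ of ranges of weight at least one, a hitting set for $\mathcal F$ of size at most $C_0z(B)$ can be found in polynomial time.*

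*Proof* Select every $b$ with $z_b\ge1$, and discard the ranges hit. At most $z(B)$ elements are selected. Break the ties among the values of $\beta$; every range remains a range. Now lower the threshold of each remaining range until $1\le z(R)<2$. It suffices to hit these smaller ranges.

Choose greedily a maximal subcollection $R_1,\dots,R_m$ with $z(R_j\cap R_k)\le1/10$ for $j\ne k$. Let $E$ be the edge set given by Lemma 4. Each $J_b$ spans at least $|J_b|-1$ edges. Multiplying by $z_b$ and summing over $b$, we obtain

$$z(B)\ \ge\ \sum_{j=1}^m z(R_j)-\sum_{\{j,k\}\in E}z(R_j\cap R_k)\ \ge\ m-\frac{5m}{10}.$$

Hence $m\le2z(B)$. By maximality, every remaining range $R$ satisfies

$$z(R\cap R_j)>\frac1{10}>\frac{z(R_j)}{20} \tag{4}$$

for some $j$.

The ranges have VC-dimension at most three. Indeed, let $b_1<b_2<b_3$. By (2), the neighborhoods $\{b\mid a\sim b\}$ cannot have both $\{b_1,b_3\}$ and $\{b_2\}$ as traces on this triple. So they shatter no triple. If ranges shattered four elements, then the ranges containing the element with the largest $\beta$ would give neighborhoods shattering the other three.

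We use the $\varepsilon$-net theorem of Haussler and Welzl [8]: for a finite set system of VC-dimension at most $k$ and a probability measure on its ground set, there is a set, of size bounded in terms of $k$ and $\varepsilon$ only, that meets every member of measure greater than $\varepsilon$. Apply it to $z$ normalized on $R_j$, with $\varepsilon=1/20$. It shows that at most $c$ elements hit all ranges satisfying (4) for this $j$, where $c$ is an absolute constant. They can be found by exhaustive search. Thus $C_0=1+2c$ suffices. □

We now return to RELAY SET. For a demand $r=(u,v,h)$, let

$$\Pi_r=\{(p,q)\in V^2\mid u\sim p,\ q\sim v,\ d(p,q)\le h-2\}.$$

These are the possible first and last intermediate nodes of its route. Consider the linear program

$$
\begin{aligned}
\min\ \ & z(V)\\
\text{s.t.}\ \ &\textstyle\sum_{(p,q)\in\Pi_r}f_r(p,q)=1 &&\text{for all } r,\\
&\textstyle\sum_{q}f_r(p,q)\le z_p &&\text{for all } r,p,\\
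&\textstyle\sum_{p}f_r(p,q)\le z_q &&\text{for all } r,q,\\
&f\ge0,\quad z\ge0.
\end{aligned}\tag{5}
$$

Its value is at most the optimum $opt$ of RELAY SET. To see this, let $z$ be the indicator of an optimal set, and let $f_r$ select the first and last intermediate nodes of a route for $r$. From now on, $(f,z)$ is an optimal solution of (5).

For each $r=(u,v,h)$ and each $(p,q)\in\Pi_r$, fix a walk $p_0,\dots,p_h$ with

$$p_0=u,\quad p_1=p,\quad p_{h-1}=q,\quad p_h=v.$$

Give it weight $f_r(p,q)$, and fix a bend $i$ of it by Lemma 1. The *type* of this walk is

$$\tau=(h,\,i,\,U,\,P,\,X,\,Y,\,X',\,P',\,U'),$$

where the last seven entries are the cells of $p_0,p_1,p_{i-1},p_i,p_{i+1},p_{h-1},p_h$, in this order. The cells need not be distinct.

At most $\kappa=O((H/\delta)^2)$ cells lie within distance $H$ of a given cell. Therefore any cell occurs in at most

$$T=7H^2\kappa^6=(H/\eta)^{O(1)}$$

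types. In particular, each demand $r$ can be *assigned* to a type whose walks for $r$ have total weight at least $1/T$.

Consider one type $\tau$. Order the nodes of $Y$ by Lemma 2, using any walk of type $\tau$ to supply $x_0,y_0,x_0'$. For each demand $r$ assigned to $\tau$, let $\theta_r\in Y$ be a weighted median of the nodes $p_i$ over its walks of type $\tau$. Those with $p_i\le\theta_r$ have weight at least $1/(2T)$, and so do those with $p_i\ge\theta_r$.

The parts $(p_1,\dots,p_i)$ and $(p_i,\dots,p_{h-1})$ of the fixed walks of type $\tau$, over all demands, are called *left legs* and *right legs*.

- Let $B\subseteq P$ be the set of first nodes of left legs. For $p\in B$, let $L(p)$ be a left leg starting at $p$ whose last node $\beta(p)\in Y$ is smallest.
- Let $B'\subseteq P'$ be the set of last nodes of right legs. For $q\in B'$, let $L'(q)$ be a right leg ending at $q$ whose first node $\beta'(q)\in Y$ is largest.

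The legs $L(p)$ and $L'(q)$ depend on $\tau$ but not on the demand. For $r=(u,v,h)$ assigned to $\tau$, define

$$R_r=\{p\in B\mid u\sim p,\ \beta(p)\le\theta_r\},\qquad R_r'=\{q\in B'\mid v\sim q,\ \beta'(q)\ge\theta_r\}.$$

The algorithm hits these two collections independently.

> Solve (5), fix the walks, and assign each demand to a type;
> $D\leftarrow\emptyset$;
> **for** each type $\tau$ to which a demand is assigned **do**
> &emsp;compute the legs and the sets $R_r,R_r'$ for the demands assigned to $\tau$;
> &emsp;find a hitting set $S_\tau$ for the $R_r$ by Lemma 5, with weights $2Tz$;
> &emsp;find a hitting set $S_\tau'$ for the $R_r'$ in the same way;
> &emsp;add to $D$ all nodes of $L(p)$ for $p\in S_\tau$ and of $L'(q)$ for $q\in S_\tau'$;
> Output $D$.
>
> **Algorithm 1:** Rounding algorithm for RELAY SET

**Lemma 6** *Algorithm 1 is well defined, and its output satisfies $|D|\le4C_0HT^2\cdot opt$.*

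*Proof* Fix $\tau$. By Lemma 3 for $U$ and $P$, the sets $R_r$ are ranges of one cross-free relation. By Lemma 3 for $U'$ and $P'$, the same is true of the $R_r'$, with the order of $Y$ reversed.

Let $r$ be assigned to $\tau$. If a walk of type $\tau$ for $r$ has $p_i\le\theta_r$, then $\beta(p_1)\le p_i\le\theta_r$, and so $p_1\in R_r$. The constraints of (5) now give $z(R_r)\ge1/(2T)$. Likewise, $z(R_r')\ge1/(2T)$. Thus Lemma 5 applies, and

$$|S_\tau|+|S_\tau'|\le2C_0T\bigl(z(V\cap P)+z(V\cap P')\bigr).$$

A leg has fewer than $H$ nodes, and each cell occurs in at most $T$ types. Summing over $\tau$ gives $|D|\le4C_0HT^2z(V)$, and $z(V)\le opt$. □

**Lemma 7** *The output of Algorithm 1 satisfies every demand.*

*Proof* Let $r=(u,v,h)$ be assigned to $\tau$. Choose $p\in S_\tau\cap R_r$ and $q\in S_\tau'\cap R_r'$, and put $y=\beta(p)$ and $y'=\beta'(q)$. Then $y,y'\in D$ and $y\le\theta_r\le y'$.

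The node $u$ followed by $L(p)$ is a walk of length $i$ ending at $y$. Its last node but one, $x$, lies in $X$. (If $i=1$, then $x=u$ and $X=U$.) Similarly, $L'(q)$ followed by $v$ is a walk of length $h-i$ starting at $y'$, and its second node $x'$ lies in $X'$.

By Lemma 2, one of the sequences $(x,x')$, $(x,y',x')$ and $(x,y,x')$ is a walk. We obtain a walk from $u$ to $v$ with all intermediate nodes in $D$ and with length at most

$$(i-1)+2+(h-i-1)=h.$$ □

There are polynomially many fixed walks, and hence polynomially many types and legs. Lemmas 6 and 7 therefore give the main theorem.

**Theorem 8** *Fix an integer $H\ge2$ and a rational $\eta\in(0,1]$. For instances of* RELAY SET *in which every demand satisfies $|uv|+\eta\le h\le H$, Algorithm 1 runs in polynomial time and has performance ratio $(H/\eta)^{O(1)}$. In particular, the ratio is $H^{O(1)}$ if every demand satisfies $d(u,v)+1\le h\le H$.*

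## 3 Lower bounds

We first show that some slack is needed in Theorem 8. HITTING LINES asks for a minimum set of points meeting each of finitely many given rational lines in the plane. For every constant $\rho\ge1$, it is NP-hard to approximate within a factor $\rho$ [9]. The next theorem is a direct consequence of that result.

**Theorem 9** *Unless $P=NP$,* RELAY SET *has no polynomial-time constant-approximation, even if $h=d(u,v)=2$ for every demand.*

*Proof* Given the lines, let $P$ consist of their pairwise intersection points and one rational point on each line. Some optimal solution of HITTING LINES lies in $P$.

After an invertible rational affine map, all slopes lie in $[-1/10,1/10]$ and $P$ lies in the unit disk centered at the origin. Let $\Delta\in(0,1]$ be a rational lower bound, with polynomially many bits, on the distance between a point of $P$ and a given line not containing it. Scale the picture by $\sigma=\Delta/100$.

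For each line $\ell$, take $c\in P\cap\ell$ and the upward unit normal $\nu$, and put

$$u_\ell=c+(1-\sigma\Delta/2)\nu,\qquad v_\ell=c-(1-\sigma\Delta/2)\nu .$$

A point of $P\cap\ell$ has squared distance at most

$$(1-\sigma\Delta/2)^2+4\sigma^2<1-\sigma\Delta/2$$

from both. A point of $P\setminus\ell$ has distance at least $1+\sigma\Delta/2$ from one of them.

All $u_\ell$ lie within $1/5$ of $(0,1)$, and all $v_\ell$ lie within $1/5$ of $(0,-1)$. So no node of the first kind is adjacent to one of the second. Let $V$ consist of $P$ and all these nodes. Then the common neighbors of $u_\ell$ and $v_\ell$ are exactly the points of $P\cap\ell$. By the margins above, this remains true after rounding $u_\ell$ and $v_\ell$ to rationals with polynomially many bits.

A set $D$ satisfies all demands $(u_\ell,v_\ell,2)$ if and only if $D\cap P$ hits all lines. □

With a spare hop, a constant ratio is the best one can expect.

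**Theorem 10** *Unless $P=NP$,* RELAY SET *has no PTAS, even if $d(u,v)=4$ and $h=5$ for every demand.*

*Proof* Minimum vertex cover in cubic graphs has no PTAS unless $P=NP$ [10]. Take a cubic graph with vertices $1,\dots,n$, and properly color it, greedily, with the four vectors $(\pm1,0),(0,\pm1)$. For a color $e$, let $e^\perp$ be its rotation by $90^\circ$. For a vertex $a$ of color $e$, create the nodes

$$x_a=0.9\,e+\frac{a}{10n}e^\perp,\qquad u_a=x_a+e .$$

Add nine *hubs*: the origin $o$, and the points $0.9e$ and $1.4e$ for each color $e$. For each edge $ab$, create the demand $(u_a,u_b,5)$.

Nodes belonging to different colors are at distance at least $0.8\sqrt2>1$. So every route for a demand passes through $o$. The only common neighbor of $u_a$ and $o$ is $x_a$. Hence $d(u_a,u_b)=4$, and a route of length at most five uses $x_a$ or $x_b$. Every feasible $D$ thus yields a vertex cover of size at most $|D|$.

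Conversely, each $u_a$ reaches $o$ in three hops through hubs. So the hubs, together with the nodes $x_a$ of a vertex cover, form a feasible set. The two optima differ by at most nine. Since vertex covers of bounded size can be found by enumeration, a PTAS for RELAY SET would give one for vertex cover. □

## 4 Application

In this section $G$ is a connected unit disk graph with $n$ nodes and given coordinates. A *connected dominating set* (CDS) is a set $D$ that induces a connected subgraph and contains a neighbor of every node outside $D$. It serves as a virtual backbone of a wireless network, and $d_D(u,v)$ is the cost of routing through it.

> ROUTING-COST CDS: Given $G$ and an integer $h(u,v)\ge d(u,v)$ for every pair of distinct nonadjacent nodes, find a minimum cardinality CDS $D$ with $d_D(u,v)\le h(u,v)$ for all these pairs.

The case $h=d$ is MOC-CDS, studied by Ding et al. [11] and Willson et al. [12]. Denote its optimum by $opt_{MOC\text{-}CDS}$. It has been relaxed in two ways:

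$$d_D(u,v)\le t\cdot d(u,v)\qquad\text{and}\qquad d_D(u,v)-1\le\alpha\,(d(u,v)-1), \tag{6}$$

where $t,\alpha\ge1$. The first bounds the length of a route and is used in [1] with $t=5$. The second bounds the number of intermediate nodes and defines $\alpha$-MOC-CDS [13].

For $\alpha\ge5$, Du et al. [14] gave a PTAS in unit disk graphs. Kuo [4] noted that no nontrivial ratio was known there for $1<\alpha<5$, and obtained $O(n^{1-1/\alpha}(\log n)^{1/\alpha})$ for each fixed integer $\alpha\ge2$. He also showed that in general graphs the case $\alpha=2$ has no $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial-time algorithms. The related spanner problem in unit disk graphs, which minimizes edges instead of nodes, is studied in [15].

If $t<3/2$ or $\alpha<2$, then the corresponding condition in (6) forces every pair at distance two to have a common neighbor in $D$. The intermediate nodes of any shortest path can then be replaced, one at a time, by nodes of $D$. So for these values the problem is exactly MOC-CDS. We handle all other values.

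Distant pairs are served by a grid construction, of a kind familiar from hop spanners [16]. Let $\gamma(G)$ be the minimum size of a dominating set.

**Lemma 11** *For each integer $k\ge1$, one can compute in polynomial time a CDS $D_0$ with $|D_0|=O(k^3)\gamma(G)$ such that, for all distinct $u,v$,*

$$d_{D_0}(u,v)\le d(u,v)+\lceil d(u,v)/k\rceil+1 .$$

*Proof* Partition the plane into half-open squares of side $1/2$. The nodes of each square form a clique. A disk of radius one meets at most 25 squares, so at most $25\gamma(G)$ squares contain nodes.

For every two such squares, possibly equal, that are joined by a walk of length at most $k$, put all nodes of one shortest such walk into $D_0$. Each square belongs to $O(k^2)$ of these pairs. This gives the bound on $|D_0|$.

Cut a shortest path from $u$ to $v$ into $s=\lceil d(u,v)/k\rceil$ pieces of length at most $k$. Replace each piece by the stored walk between its end squares, which is no longer. At most $s+1$ further hops, each inside a square, join these walks to one another and to $u$ and $v$. This proves the inequality, and it also shows that $D_0$ is connected. Finally, $D_0$ is dominating because it meets every square that contains a node. □

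For $k=2$, this lemma alone gives a constant ratio when $\alpha\ge3$. The example in Sect. 1 shows that no bound in terms of $\gamma(G)$ is possible when $\alpha<3$. There Theorem 8 is needed.

**Theorem 12** *Fix $\varepsilon\in(0,1]$. In unit disk graphs with given coordinates,* ROUTING-COST CDS *with integer bounds $h(u,v)\ge(1+\varepsilon)d(u,v)$ has a polynomial-time approximation with performance ratio $(2/\varepsilon)^{O(1)}$.*

*Proof* Compute $D_0$ by Lemma 11 with $k=\lceil2/\varepsilon\rceil$. Suppose that $D_0$ violates the bound $h$ of a pair $u,v$ at distance $d$. Then

$$(1+\varepsilon)d\le h<d_{D_0}(u,v)<(1+\varepsilon/2)d+2 .$$

Hence $d<4/\varepsilon$ and $h<4/\varepsilon+4\le8/\varepsilon$. Moreover, $h\ge d+1$, because $h$ is an integer larger than $d$.

Apply Theorem 8 with $H=\lceil8/\varepsilon\rceil$ to the violated pairs, and let $D_1$ be the result. The set $D_0\cup D_1$ satisfies all bounds. It is a CDS because it contains one.

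An optimal solution $D^*$ is dominating and satisfies all the demands passed to Theorem 8. Therefore $|D_0|=O(k^3)|D^*|$ and $|D_1|\le H^{O(1)}|D^*|$. □

**Corollary 13** *In unit disk graphs with given coordinates, the minimum CDS with $d_D\le t\,d$ for $t\ge3/2$, and $\alpha$-MOC-CDS for $\alpha\ge2$, have polynomial-time approximations whose ratio is an absolute constant.*

*Proof* For every integer $d\ge2$, we have $\lfloor td\rfloor\ge\lfloor3d/2\rfloor\ge4d/3$ and $\lfloor\alpha(d-1)\rfloor+1\ge2d-1\ge4d/3$. Apply Theorem 12 with $\varepsilon=1/3$. □

These ratios are measured against the optimum of the relaxed problem itself. We also obtain two statements about the benchmark used in [1].

**Corollary 14** *Let $G$ be a connected unit disk graph with given coordinates.*

(a) *For each fixed $\varepsilon\in(0,1]$, one can compute in polynomial time a CDS $D$ with*

$$|D|\le(2/\varepsilon)^{O(1)}\,opt_{MOC\text{-}CDS}\qquad\text{and}\qquad d_D(u,v)\le\lceil(1+\varepsilon)d(u,v)\rceil\ \text{ for all }u,v.$$

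(b) *Fix a rational $\eta\in(0,1]$. If $|uv|\le2-\eta$ whenever $d(u,v)=2$, then MOC-CDS has a polynomial-time approximation with performance ratio $(2/\eta)^{O(1)}$.*

*Proof* For (a), apply Theorem 12 with $h=\lceil(1+\varepsilon)d\rceil$. Every solution of MOC-CDS is feasible for these bounds.

For (b), apply Theorem 8 with $H=2$ to the demands $(u,v,2)$ with $d(u,v)=2$, and add the CDS of Lemma 11 with $k=1$. Every pair at distance two then has a common neighbor in the resulting CDS $D$. As observed above, this gives $d_D=d$. Both parts of $D$ have size at most $(2/\eta)^{O(1)}opt_{MOC\text{-}CDS}$. □

## 5 Conclusion

In unit disk graphs with given coordinates, one spare hop gives a constant-approximation for the minimum relay set with bounded hop limits. For arbitrary demands, neither the slack nor the constant factor can be removed unless $P=NP$. As a consequence, both standard relaxations of MOC-CDS have constant-approximations at every parameter value for which they differ from MOC-CDS.

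This paper does not decide the question of Du et al. [1] for MOC-CDS on all unit disk graphs. Corollary 14(b) needs a margin condition, and Theorem 9 concerns selected pairs rather than all pairs. We also do not determine whether 2-MOC-CDS has a PTAS, or whether Theorem 8 extends to weighted nodes.
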